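# Squared-kernel discrepancy and Nyström approximation: a damped inequality, with sharp exponents for Sobolev kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared-kernel discrepancy (SKD) $D$ between two measures is known to bound the squared Frobenius error of the corresponding Nyström approximation. Under the same assumptions, we sharpen this bound by a damping factor, at most 1, which depends on the size of the error itself. For kernels reproducing a Sobolev space of order $s>d/2$ on a bounded Lipschitz domain of $\mathbb R^d$, and initial measures with a density bounded above and below, the bound $D$ becomes $O(D^{4s/(2s+d)})$, and this exponent is optimal. In this setting we also prove a converse: on every set of landmarks, the smallest SKD is equivalent to the sum of the $(1+\frac d{2s})$-th powers of the eigenvalues of the Nyström residual. Moreover, the eigenvalues of the initial operator are recovered with small mean relative error down to the level $D$, and this level is optimal in order. The upper bounds and the converse also hold for column sampling of the kernel matrices of quasi-uniform points, with constants independent of the matrix size.

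## 1. Introduction.

The Nyström method approximates the integral operator defined by a symmetric positive-semidefinite (SPSD) kernel $K$ and a measure $\mu$ by replacing $\mu$ with a sparse measure $\nu$. It yields a low-rank kernel $K_\nu$ and a set of approximate eigenpairs. The errors of these approximations are costly to optimise, so $\nu$ is often designed through a surrogate criterion. One then needs to know what a small value of the surrogate guarantees.

### 1.1. Context.

The SKD $D=D_{K^2}(\mu,\nu)$ was proposed as such a surrogate by Gauthier and Suykens [2]. Theorem 3.3 of [1] splits it into non-negative terms measuring kernel and spectral errors, and deduces that

$$\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\le D. \tag{1.1}$$

Later work [3, 4] places intermediate projection errors between the two sides of (1.1). To our knowledge, the resulting bounds are all linear in $D$.

Finer bounds are available for randomly drawn landmarks [5, 6]. We borrow from this literature the idea of preconditioning by a regularised operator, which also underlies relative perturbation theory [7]. Here, however, $\nu$ is arbitrary and only its SKD is known.

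For Sobolev spaces, the closest work is that of Krieg and Sonnleitner [8]. On convex domains, they characterise the error of the best signed quadrature on given nodes by an integral of the distance to the nodes. Our proof of Theorem 4.3 follows their strategy of combining bump functions with a covering adapted to the nodes.

Three other lines of work are related. On spheres, Brauchart et al. [9] bound the covering radius by a power of the equal-weight quadrature error; together with estimates for functions with scattered zeros [10], bounds of this type control the *spectral* norm of the Nyström residual. Positive quadratures have been analysed in terms of the covering radius [11] and, for suitably chosen nodes, of the spectrum [12]. Temlyakov [13] uses algebra properties of function classes to pass from quadrature to the discretisation of $L^2$ norms.

### 1.2. Contribution and organisation of the paper.

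Section 2 fixes the notations. Section 3 strengthens [1, Theorem 3.3] without additional assumptions. Theorem 3.2 bounds every tail of the decomposition of $D$ by a damped multiple of $D$, and also treats eigenvalues and truncated expansions.

Section 4 concerns Sobolev kernels on bounded Lipschitz domains. Theorem 4.1 shows that the left-hand side of (1.1) is $o(D)$ whenever $\mu$ has full support. For regular initial measures (Definition 4.2), Theorem 4.3 identifies the Nyström error that the SKD measures: it is the Schatten norm of index $1+d/(2s)$, whereas (1.1) involves the index 2. Corollaries 4.4 and 4.5 give the resulting bounds for other Schatten norms and for the eigenvalues.

Section 5 gives examples, including a kernel for which the order of (1.1) cannot be improved. Section 6 concludes, and the proofs are in Appendix A.

## 2. Theoretical framework and notations.

We work under the assumptions of [1]. The kernel $K$ is defined on a measurable space $\mathscr X$, its diagonal is measurable, and its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is separable and consists of measurable functions. We write $k_x=K(\cdot,x)$, and $\mathcal G$ for the RKHS of the squared kernel $K^2$. The measures $\mu$ and $\nu$ are always non-negative and integrate the diagonal of $K$.

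### 2.1. Integral operators and SKD.

The trace-class operator $T_\mu=\int k_x\otimes k_x\,d\mu(x)$ on $\mathcal H$ satisfies $(f|T_\mu g)_{\mathcal H}=(f|g)_{L^2(\mu)}$. With $g_\mu=\int K^2(\cdot,x)\,d\mu(x)\in\mathcal G$, we have [1, Theorem 2.5]

$$D=\|T_\mu-T_\nu\|_{\rm HS}^2=\|g_\mu-g_\nu\|_{\mathcal G}^2=\sup_{\|g\|_{\mathcal G}\le1}\Big(\int g\,d(\mu-\nu)\Big)^2. \tag{2.1}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\vartheta_1\ge\vartheta_2\ge\cdots$ be the positive eigenvalues of $T_\mu$ and $T_\nu$, completed by zeros if necessary. Let $\varphi_k$ and $\psi_l$ be eigenfunctions for the positive eigenvalues, orthonormal **in $\mathcal H$**.

The conic SKD is $\min_{c\ge0}D_{K^2}(\mu,c\nu)$. It may replace $D$ in every upper bound below whose other terms are invariant under rescaling of $\nu$.

### 2.2. Nyström errors.

For $0\le n\le\operatorname{rank}T_\nu\le\infty$, let $K_{\nu,n}=\sum_{l\le n}\psi_l\otimes\psi_l$, and let $Q_n$ be the orthogonal projection onto $\{\psi_l:l\le n\}^\perp$. If $\iota:\mathcal H\to L^2(\mu)$ is the embedding, the integral operator with kernel $K-K_{\nu,n}$ is $\iota Q_n\iota^*$. It has the same positive eigenvalues as $Q_nT_\mu Q_n$, so that

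$$E_n:=\|K-K_{\nu,n}\|_{L^2(\mu\otimes\mu)}=\|Q_nT_\mu Q_n\|_{\rm HS}.$$

For $n=\operatorname{rank}T_\nu$, we write $K_\nu$, $Q$ and $E$. Denoting by $e_1\ge e_2\ge\cdots$ the eigenvalues of $QT_\mu Q$, we set

$$\mathcal E_q=\sum_j e_j^q,\qquad q>0.$$

Thus $\mathcal E_1$ is the trace error, and $\mathcal E_2=E^2$ is the left-hand side of (1.1).

### 2.3. Ordering of kernels.

For SPSD kernels, $L\preceq L'$ means that $L'-L$ is SPSD. By the Schur product theorem, this implies $L^2\preceq L'^2$.

We use Aronszajn's inclusion theorem [14]: $L\preceq cL'$ if and only if the RKHS of $L$ is contained in that of $L'$ with $\|f\|_{L'}^2\le c\|f\|_L^2$. In this case $L(x,y)=(L'(\cdot,x)|WL'(\cdot,y))_{L'}$ for a positive operator $W$, whose norm is the least admissible $c$.

## 3. SKD and damping.

**DEFINITION 3.1.** For $0<\gamma\le\infty$, let $S_\gamma=(I+T_\mu/\gamma)^{-1}$, and let $L_\gamma(x,y)=(k_x|S_\gamma k_y)_{\mathcal H}$. This is the reproducing kernel of $\mathcal H$ for the squared norm $\|f\|_{\mathcal H}^2+\gamma^{-1}\|f\|^2_{L^2(\mu)}$. We set

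$$\kappa(\gamma)=\min\{c\ge0: L_\gamma^2\preceq cK^2\},\qquad \omega(t)=\inf_{0<\gamma\le\infty}(1+t/\gamma)^2\kappa(\gamma),$$

and call $\omega$ the *damping factor*.

The damping factor depends only on $K$ and $\mu$, and is non-decreasing. Since $L_\gamma\preceq K$, we have $\kappa\le1$ and $\omega\le1$. We also have $\omega(t)\le4\kappa(t)$ for $t>0$.

**THEOREM 3.2.** *For all $K$, $\mu$ and $\nu$ as in Section 2, the following hold.*

*(i) For every orthogonal projection $P$ on $\mathcal H$ with $\|PT_\mu P\|\le t$,*

$$\|P(T_\mu-T_\nu)P\|_{\rm HS}^2\le\omega(t)\,D. \tag{3.1}$$

*Consequently, for $0\le n\le\operatorname{rank}T_\nu$,*

$$E^2+2(K_\nu-K_{\nu,n}|K-K_\nu)_{L^2(\mu\otimes\mu)}+\sum_{l,l'>n}\big((\psi_l|\psi_{l'})_{L^2(\mu)}-\vartheta_l\delta_{l,l'}\big)^2\le\omega(E_n)\,D, \tag{3.2}$$

*and in particular $E^2\le\omega(E)\,D$.*

*(ii) For $0<\gamma<\infty$ and $F_\gamma(t)=\gamma t/(\gamma+t)$,*

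$$\sum_k\big(F_\gamma(\lambda_k)-F_\gamma(\vartheta_k)\big)^2\le\|F_\gamma(T_\mu)-F_\gamma(T_\nu)\|_{\rm HS}^2\le\kappa(\gamma)\,D.$$

*(iii) For finite $n\le\operatorname{rank}T_\nu$,*

$$E_n\le\Big(\sum_{k>n}\lambda_k^2\Big)^{1/2}+2\sqrt{\omega(E_n)\,D}.$$

For $n=0$, the left-hand side of (3.2) equals $D$; up to a regrouping of terms, it is the decomposition of [1, Theorem 3.3]. As $n$ increases, (3.2) limits the share of $D$ that the remaining terms can carry. For (3.1), the damping factor is optimal within a factor 4.

**PROPOSITION 3.3.** *Assume that $\dim\mathcal H=\infty$ and that no non-zero element of $\mathcal G$ vanishes $\mu$-almost everywhere. Let $t>0$. If (3.1) holds for all $\nu$ and all admissible $P$ with a number $c\ge0$ in place of $\omega(t)$, then $c\ge\kappa(t)\ge\omega(t)/4$.*

## 4. Sobolev kernels.

Throughout this section, we make the following assumption, which covers the Matérn kernels.

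**(S)** $\mathscr X$ is the closure of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and $\mathcal H=H^s(\Omega)$ with equivalent norms, for a real $s>d/2$.

Functions are identified with their continuous representatives, and the admissible measures are the finite Borel measures. We set

$$p=\frac d{2s}\in(0,1).$$

Balls $B(x,r)$ are open. The constants implied by $\lesssim$ and $\asymp$ depend only on $K$, $\Omega$ and $s$, and on the parameters $c_0$ and $q$ when these are present.

### 4.1. Decay of the damping factor.

Let $\underline\mu(t)=\inf_{x\in\mathscr X}\mu(B(x,t))$.

**THEOREM 4.1.** *Under (S), for every $\mu$ and every $t>0$,*

$$\kappa(\gamma)\lesssim t^{2s-d}\quad\text{whenever}\quad0<\gamma\le t^{2s-d}\underline\mu(t). \tag{4.1}$$

*If $\mu$ has full support, then $E^2=o(D)$ as $D\to0$, uniformly in $\nu$. If $\mu$ dominates $c_0>0$ times the Lebesgue measure on $\Omega$, then*

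$$\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\lesssim D^{2/(1+p)}=D^{4s/(2s+d)}. \tag{4.2}$$

*In the latter case, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $\nu$ and of the finite rank $n$, such that*

$$E_n\le(1+\varepsilon)\Big(\sum_{k>n}\lambda_k^2\Big)^{1/2}+C_\varepsilon D^{1/(1+p)}.$$

### 4.2. The error measured by the SKD.

**DEFINITION 4.2.** A measure $\mu$ with support $\mathcal S$ is *regular*, with constant $c_0\in(0,1]$, in either of the following cases.

**(R1)** It has a Lebesgue density with values in $[c_0,1/c_0]$. We then set $h=0$.

**(R2)** The set $\mathcal S$ is finite and, for some $h\in(0,1]$, its points are at least $c_0h$ apart, every point of $\mathscr X$ is within distance $h$ of $\mathcal S$, and all the weights lie in $[c_0h^d,h^d/c_0]$.

Case (R2) covers the normalised kernel matrices of quasi-uniform point sets. No constant below depends on $h$.

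The range of $Q$ is $\mathcal H_Z=\{f\in\mathcal H:f|_Z=0\}$, where $Z$ is the support of $\nu$. Hence $\mathcal E_q$ depends on $\nu$ only through $Z$, and we may write $\mathcal E_q(Z)$. We also define

$$D_Z=\inf\{D_{K^2}(\mu,\nu):\nu\ge0,\ \operatorname{supp}\nu\subset Z\}.$$

**THEOREM 4.3.** *Assume (S), and let $\mu$ be regular. For every non-empty closed set $Z\subset\mathcal S$,*

$$D_Z\asymp\mathcal E_{1+p}(Z). \tag{4.3}$$

*Moreover, for every $q>p$,*

$$\mathcal E_q(Z)\asymp\int\operatorname{dist}(x,Z)^{2sq-d}\,d\mu(x). \tag{4.4}$$

No separation or density condition is imposed on $Z$. Inequality (1.1) reads $\sum_je_j^2\le D$. Theorem 4.3 gives $\sum_je_j^{1+p}\lesssim D$, and shows that suitable non-negative weights reverse this inequality, up to a constant, on every set of landmarks.

**COROLLARY 4.4.** *Assume (S), let $\mu$ be regular, and let $\nu\neq0$ be supported in $\mathcal S$. For every $q>p$,*

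$$\mathcal E_q\lesssim D^{a(q)},\qquad a(q)=\min\Big\{q-p,\ \frac q{1+p}\Big\}.$$

*In case (R1), for each $q>p$ and all small $\delta>0$, some finitely supported $\nu$ satisfies $D\le\delta$ and $\mathcal E_q\gtrsim\delta^{a(q)}$. In particular, the exponent in (4.2) is optimal.*

### 4.3. Spectral approximation.

**COROLLARY 4.5.** *Assume (S), and let $\mu$ be regular. For every $\nu$ and every integer $1\le k\le\operatorname{card}\mathcal S$,*

$$\frac1k\sum_{j\le k}\Big[\Big(\frac{\lambda_j-\vartheta_j}{\lambda_j+\vartheta_j}\Big)^2+\big\|(T_\nu+\lambda_j)^{-1}(T_\nu-\lambda_j)\varphi_j\big\|_{\mathcal H}^2\Big]\lesssim\frac D{\lambda_k}. \tag{4.5}$$

*For each such $k\ge2$, some $\nu$ satisfies $D\lesssim\lambda_k$ and $\vartheta_j=0$ for all $j>k/2$.*

For comparison, (2.1) and the Hoffman–Wielandt inequality give the bound $D/(k\lambda_k^2)$, which is larger by a factor of order $k^{2s/d-1}$.

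## 5. Examples.

### 5.1. Sequential procedures.

Assume (S) and (R2). Consider Algorithm 5.1 of [1] on the candidate set $\mathcal S$, with the Frank–Wolfe direction and the affine restriction defined by the diagonal of $K$. Let $D_n$ be the conic SKD of the $n$-th iterate, and let $\tau=\operatorname{trace}T_\mu$.

The classical greedy argument gives $D_n\le\tau^2/n$. Indeed, rescale the iterate $\nu$ optimally, so that $g=g_\mu-g_\nu$ is orthogonal to $g_\nu$. Then

$$D_n=\int g\,d\mu\le\tau\max_{x\in\mathcal S}\frac{g(x)}{K(x,x)}.$$

The algorithm selects a maximiser $x$ and optimises over the cone spanned by $\nu$ and $\delta_x$. Since $\|g_{\delta_x}\|_{\mathcal G}=K(x,x)$, we get $D_{n+1}\le D_n-D_n^2/\tau^2$, and we have $D_1\le\tau^2$.

From this, (1.1) gives $E^2\lesssim n^{-1}$. Corollary 4.4 gives $E^2\lesssim n^{-4s/(2s+d)}$, uniformly in the size of the matrix.

### 5.2. Periodic kernels.

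Let $\mu$ be the Lebesgue measure on $\mathbb R^d/\mathbb Z^d$, and let $K(x,y)=\sum_ka_ke^{2\pi ik\cdot(x-y)}$, with $a$ positive, even and summable. Comparing Fourier coefficients gives

$$\kappa(\gamma)=\sup_k\frac{(b*b)_k}{(a*a)_k},\qquad b_k=F_\gamma(a_k)\le\min(\gamma,a_k).$$

*An infinitely smooth kernel.* Take $d=1$ and $a_k=\exp(-|k|^\beta)$, with $0<\beta<1$. For $0\le u\le v$, the monotonicity of $v\mapsto v^\beta-(u+v)^\beta$ gives

$$u^\beta+v^\beta\ge(u+v)^\beta+(2-2^\beta)u^\beta.$$

This implies $a\le a*a\lesssim a$. Now let $M=\log^{1/\beta}(1/\gamma)\ge1$, and apply the inequality to the pair $\max(|j|,M)$, $\max(|k-j|,M)$. We obtain

$$\kappa(\gamma)\le2\sum_je^{-(2-2^\beta)\max(|j|,M)^\beta}\lesssim M\gamma^{2-2^\beta}.$$

By Theorem 3.2, $E^2=O(D^\alpha)$ as $D\to0$, for every $\alpha<2^{1-\beta}$. No exponent above $2^{1-\beta}$ is possible. Indeed, the uniform probability on $2n$ equispaced points has $D=\sum_{j\ne0}(a*a)_{2nj}\lesssim e^{-(2n)^\beta}$, while $E\ge\lambda_{2n+1}=e^{-n^\beta}$.

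*A kernel with no gain in order.* Take $d=2$ and $a_k=(1+|k_1|)^{-2}(1+|k_2|)^{-2}$, so that $a*a\asymp a$. Let $\nu$ be the Haar probability of the subgroup $\{x:n(x_1-x_2)\in\mathbb Z\}$. Then $D=\sum_{j\neq0}(a*a)_{(jn,-jn)}\asymp n^{-4}$. The function $\cos2\pi nx_1-\cos2\pi nx_2$ vanishes on the subgroup, so $E\ge(1+n)^{-2}$. Hence $E^2\asymp D$, and a superlinear bound requires some assumption on the kernel.

## 6. Conclusion.

We have sharpened the SKD inequality by a damping factor that depends on the kernel and the initial measure. For Sobolev kernels and regular measures, minimising the SKD over any family of landmark sets in $\mathcal S$ is equivalent, up to constants, to minimising the Schatten norm of index $1+d/(2s)$ of the Nyström residual.

Our constants depend on the dimension and are not explicit. We have not estimated the damping factor of the squared-exponential kernel used in the experiments of [1].

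## Appendix A. Proofs and technical results.

### A.1. General kernels.

*Proof of Theorem 3.2.* Write $\Delta=T_\mu-T_\nu$ and $S=S_\gamma$. Let $W$ be the operator on $\mathcal G$ representing $L_\gamma^2$, as in Section 2.3. Since $S^{1/2}\Delta S^{1/2}=\int S^{1/2}k_x\otimes S^{1/2}k_x\,d(\mu-\nu)(x)$,

$$\|S^{1/2}\Delta S^{1/2}\|_{\rm HS}^2=\iint L_\gamma^2\,d(\mu-\nu)\,d(\mu-\nu)=(g_\mu-g_\nu|W(g_\mu-g_\nu))_{\mathcal G}\le\kappa(\gamma)D. \tag{A.1}$$

(i) We have $\|S^{-1/2}P\|^2=\|PS^{-1}P\|\le1+t/\gamma$. Therefore

$$\|P\Delta P\|_{\rm HS}\le(1+t/\gamma)\|S^{1/2}\Delta S^{1/2}\|_{\rm HS},$$

and (3.1) follows from (A.1) by optimising over $\gamma$.

Let $\{f_i\}$ be an orthonormal basis of $\ker T_\nu$. In the basis $\{f_i\}\cup\{\psi_l\}_{l>n}$, the entries of $Q_n\Delta Q_n$ are

$$(f_i|f_{i'})_{L^2(\mu)},\qquad(f_i|\psi_l)_{L^2(\mu)},\qquad(\psi_l|\psi_{l'})_{L^2(\mu)}-\vartheta_l\delta_{l,l'}.$$

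The series $\sum_i f_i\otimes f_i=K-K_\nu$ and $\sum_{l>n}\psi_l\otimes\psi_l=K_\nu-K_{\nu,n}$ converge in $L^2(\mu\otimes\mu)$, because $T_\mu$ is trace-class. Summing the squared entries thus gives the left-hand side of (3.2). We conclude by (3.1), since $\|Q_nT_\mu Q_n\|\le E_n$.

(ii) Let $Y=I+T_\nu/\gamma$ and $N=F_\gamma(T_\mu)-F_\gamma(T_\nu)$. Then $N=\gamma(Y^{-1}-S)=S\Delta Y^{-1}$, that is, $S\Delta=NY$. Since $Y\ge I$,

$$\|S^{1/2}\Delta S^{1/2}\|_{\rm HS}^2=\operatorname{trace}\big((S\Delta)^2\big)=\operatorname{trace}\big((NY)^2\big)=\|Y^{1/2}NY^{1/2}\|_{\rm HS}^2\ge\|N\|_{\rm HS}^2.$$

With (A.1), this proves the second inequality. The first is the Hoffman–Wielandt inequality [15]: the $\ell^2$ distance between the ordered eigenvalues of two positive Hilbert–Schmidt operators is at most their Hilbert–Schmidt distance.

(iii) Let $P$ be the projection onto $\{\varphi_k:k\le n\}^\perp$. The min-max principle gives $\|PT_\mu P\|=\lambda_{n+1}\le E_n$ and $\|Q_nT_\nu Q_n\|_{\rm HS}\le\|PT_\nu P\|_{\rm HS}$. Hence

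$$E_n\le\|PT_\nu P\|_{\rm HS}+\|Q_n\Delta Q_n\|_{\rm HS}\le\|PT_\mu P\|_{\rm HS}+\|P\Delta P\|_{\rm HS}+\|Q_n\Delta Q_n\|_{\rm HS}.$$

It remains to apply (3.1) twice, with $t=E_n$. ∎

*Proof of Proposition 3.3.* Take $\gamma=t$, and suppose that $c<\kappa(t)=\|W\|$. The potentials $g_{w\mu}$, with $w$ bounded and measurable, are dense in $\mathcal G$, since an element orthogonal to all of them vanishes $\mu$-almost everywhere. We can thus choose $|w|\le1$ such that $(g_{w\mu}|Wg_{w\mu})_{\mathcal G}>c\|g_{w\mu}\|_{\mathcal G}^2$. For $\nu=(1-w)\mu$, the identities in (A.1) give $\|S^{1/2}\Delta S^{1/2}\|^2_{\rm HS}>cD$. This strict inequality persists after compression to a suitable finite-dimensional space $V$ spanned by eigenvectors of $T_\mu$.

Choose isometries $U_m:V\to V^\perp$ tending weakly to zero. Then $J_m=S^{1/2}+U_m(I-S)^{1/2}$ is an isometry from $V$ into $\mathcal H$. By compactness, $J_m^*\Delta J_m$ tends to the compression of $S^{1/2}\Delta S^{1/2}$ to $V$. Likewise, $J_m^*T_\mu J_m$ tends to $F_t(T_\mu)|_V$, whose norm is less than $t$. For large $m$, the projection $P=J_mJ_m^*$ therefore satisfies $\|PT_\mu P\|\le t$ and $\|P\Delta P\|_{\rm HS}^2>cD$, a contradiction. ∎

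### A.2. Tools for Sobolev spaces.

We assume (S). For a ball $B$, we denote by $cB$ the concentric ball with $c$ times its radius. Let $\Pi$ be the space of polynomials of degree less than $s$, and let $|f|_B$ be the Sobolev–Slobodeckij seminorm of order $s$ on $B$. If balls $B_i\subset B$ have bounded overlap, then $\sum_i|f|^2_{B_i}\lesssim|f|_B^2$. The same holds with $\mathbb R^d$ in place of $B$.

**{T.1} Extension.** There is a linear extension operator bounded both from $L^2(\Omega)$ to $L^2(\mathbb R^d)$ and from $H^s(\Omega)$ to $H^s(\mathbb R^d)$ ([16, Chapter VI], with interpolation for non-integer $s$). We identify functions with their extensions.

**{T.2} Polynomial approximation.** For a ball $B$ of radius $r$, there is a linear map $\pi_B$ with values in $\Pi$ such that

$$\sup_B|f-\pi_Bf|\lesssim r^{s-d/2}|f|_B.$$

This is the Bramble–Hilbert lemma [17] on the unit ball, combined with the Sobolev embedding and a rescaling.

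**{T.3} Norming balls.** There is a constant $\eta\in(0,1)$ with the following property. For $B=B(x,r)$ with $x\in\mathscr X$ and $r\le1$, and for $u\in\Pi$, we have $|u|\ge\eta\sup_{2B}|u|$ on some ball of radius $\eta r$ contained in $\mathscr X\cap\frac15B$.

Indeed, the interior cone condition gives a ball $B(z,2cr)\subset\mathscr X\cap\frac15B$, with $c>0$ constant. Let $y$ maximise $|u|$ on the closure of $B(z,cr)$. By equivalence of norms on $\Pi$ and rescaling, $|u|+r|\nabla u|\lesssim|u(y)|$ on $B(z,3r)\supset2B$. The ball $B(y,\eta r)$ is then suitable for $\eta$ small enough.

Applying this to $u=\pi_Bf$, we find for each $f\in\mathcal H$ a ball $B'\subset\mathscr X\cap B$ of radius $\eta r$ such that

$$\sup_B|f|\lesssim|f(y)|+r^{s-d/2}|f|_B\qquad\text{for all }y\in B'. \tag{A.2}$$

**{T.4} Bump functions.** Fix a smooth function $b\ge0$, compactly supported in $B(0,1)$ and equal to 1 on $B(0,\frac12)$. For finitely many disjoint balls $B(y_j,t_j)$ with $t_j\lesssim1$, the functions $b_j=b((\cdot-y_j)/t_j)$ satisfy

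$$\Big\|\sum_j\alpha_jb_j\Big\|^2_{H^s(\mathbb R^d)}\lesssim\sum_j\alpha_j^2t_j^{d-2s}.$$

For the orders $0$ and $\lceil s\rceil$, this follows from the disjointness of the supports. Interpolation gives the order $s$.

**{T.5} Products.** For $0<r\le1$, let $M_r$ be the stationary kernel on $\mathbb R^d$ with spectral density $\sigma_r(\xi)=(r^{-1}+|\xi|)^{-2s}$. Its squared RKHS norm is equivalent to $\|f\|_{H^s}^2+r^{-2s}\|f\|_{L^2}^2$, uniformly in $r$. One of $|\zeta|$ and $|\xi-\zeta|$ is always at least $|\xi|/2$, so that

$$\sigma_r*\sigma_r\le2^{2s+1}\|\sigma_r\|_{L^1}\,\sigma_r\lesssim r^{2s-d}\sigma_1.$$

Thus $M_r^2\preceq Cr^{2s-d}M_1$. On $\mathscr X$, the kernels $M_1$ and $K$ dominate each other up to constants. Since $\mathcal H$ contains the constant functions, we also have $1\preceq CK$, and hence $K\preceq CK^2$. Therefore

$$M_r^2\preceq Cr^{2s-d}K^2\quad\text{on }\mathscr X. \tag{A.3}$$

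The case $r=1$ also gives $K^2\preceq CM_1^2\preceq C'K$. Consequently, $\mathcal G=H^s(\Omega)$ with equivalent norms.

*Proof of Theorem 4.1.* Let $r=t/\eta$. If $r>1$, then (4.1) follows from $\kappa\le1$. Otherwise, cover $\mathscr X$ by balls $B$ of radius $r$, centred in $\mathscr X$ and with bounded overlap. Square (A.2) and average it over $B'$ with respect to $\mu$. Since $\mu(B')\ge\underline\mu(t)$,

$$r^{-2s}\int_Bf^2\,dx\lesssim\frac{r^{d-2s}}{\underline\mu(t)}\int_Bf^2\,d\mu+|f|_B^2\le\frac1\gamma\int_Bf^2\,d\mu+|f|_B^2.$$

Summing over the balls and using {T.1}, we obtain

$$\|f\|^2_{H^s(\mathbb R^d)}+r^{-2s}\|f\|^2_{L^2(\mathbb R^d)}\lesssim\|f\|_{\mathcal H}^2+\gamma^{-1}\|f\|^2_{L^2(\mu)}.$$

Hence $L_\gamma\preceq CM_r$ on $\mathscr X$, and (A.3) yields (4.1).

If $\mu$ has full support, then $\underline\mu(t)>0$ for all $t>0$ by compactness, so $\kappa(\gamma)\to0$ as $\gamma\to0$. Since $E\le\sqrt D$, Theorem 3.2 gives $E^2\le4\kappa(\sqrt D)D=o(D)$.

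If $\mu$ dominates a multiple of the Lebesgue measure, then $\underline\mu(t)\gtrsim t^d$ for $t\le1$. Together with $\kappa\le1$, this gives $\omega(\gamma)\le4\kappa(\gamma)\lesssim\gamma^{1-p}$ for all $\gamma>0$. Thus $E^2\lesssim E^{1-p}D$, which is (4.2). The last assertion follows from Theorem 3.2(iii) and Young's inequality, in the form $CE_n^{(1-p)/2}D^{1/2}\le\frac\varepsilon{1+\varepsilon}E_n+C'_\varepsilon D^{1/(1+p)}$. ∎

### A.3. Regular measures.

From now on, $\mu$ is regular. Volume comparison and the cone condition give $\mu(\mathscr X)\asymp1$ and, for $r\le1+\operatorname{diam}\mathscr X$,

$$\begin{aligned}&\mu(B(x,r))\lesssim(r+h)^d&&\text{for all }x,\\&\mu(B(x,r))\gtrsim r^d&&\text{if }x\in\mathcal S,\text{ or if }x\in\mathscr X\text{ and }r\ge2h.\end{aligned} \tag{A.4}$$

For the lower bound in case (R2), note that if $r\ge2h$, the closed balls of radius $h$ centred in $\mathcal S\cap B(x,r)$ cover $\mathscr X\cap B(x,r/2)$. If $r<2h$ and $x\in\mathcal S$, the atom at $x$ suffices.

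**LEMMA A.1.** *(a) Let $B$ be a ball of radius $r\in[h,1+\operatorname{diam}\mathscr X]$, and let $0<\tau\le r$. There are at most $C(r/\tau)^d$ linear conditions on $f\in\mathcal H$ under which $\int_Bf^2d\mu\lesssim\tau^{2s}|f|_{2B}^2$.*

*(b) For $k\le\operatorname{card}\mathcal S$, we have $\lambda_k\asymp k^{-1/p}$.*

*Proof.* (a) If $\tau<h$, require $f$ to vanish on $\mathcal S\cap B$, which has at most $C(r/h)^d$ points. Otherwise, cover $B$ by at most $C(r/\tau)^d$ balls $B''\subset2B$ of radius $\tau$, with bounded overlap. Require $\pi_{B''}f=0$ for each of them, and apply {T.2} and (A.4).

(b) The upper bound follows from (a) with $B\supset\mathscr X$, the min-max principle, and $\lambda_1\lesssim1$.

For the lower bound, let $t=ck^{-1/d}$. If the constant $c$ is small, then $\mathcal S$ contains $k$ points at least $t$ apart. This is clear if $t\le c_0h$; otherwise, by (A.4), a maximal $t$-separated subset of $\mathcal S$ has $\gtrsim t^{-d}$ points. On the span of the $k$ corresponding bumps of radius $t/2$, {T.4} and (A.4) give $\|f\|^2_{L^2(\mu)}\gtrsim t^{2s}\|f\|^2_{\mathcal H}$. Hence $\lambda_k\gtrsim t^{2s}$. ∎

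We use Vitali's covering lemma in the following form. Any family of balls with bounded radii has a countable disjoint subfamily such that each ball of the family meets a selected ball of at least half its radius.

*Proof of Theorem 4.3.* Let $\rho=\operatorname{dist}(\cdot,Z)$ and $U=\mathcal S\setminus Z$. If $U$ is empty, all the quantities vanish, so we assume that it is not. On $U$, we have $\rho>0$ and $\rho\ge c_0h$.

*Step 1: holes.* Apply Vitali's lemma to the balls $B(y,\rho(y))$, $y\in U$. We obtain disjoint balls $B(y_j,t_j)$, with $y_j\in U$ and $t_j=\rho(y_j)$, such that

$$\text{for each }y\in U,\text{ some }j\text{ satisfies }\rho(y)\le2t_j\text{ and }|y-y_j|<3t_j. \tag{A.5}$$

Since $\sum_jt_j^d<\infty$, we may order the $t_j$ decreasingly. Write $\Sigma_\alpha=\sum_jt_j^\alpha$. For each fixed $\alpha>d$, we have

$$\int\rho^{\alpha-d}\,d\mu\asymp\Sigma_\alpha.$$

Here the upper bound follows from (A.4) and (A.5). The lower bound follows from (A.4), because $\rho\ge t_j/2$ on $B(y_j,t_j/2)$. Since $2s(1+p)=2s+d$, it remains to prove that

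$$\mathcal E_q(Z)\asymp\Sigma_{2sq}\qquad\text{and}\qquad D_Z\asymp\Sigma_{2s+d}.$$

*Step 2: lower bounds.* The bumps $b_j$ of the balls $B(y_j,t_j)$ vanish on $Z$. For $f=\sum_{j\le n}\alpha_jb_j$, (A.4) and {T.4} give

$$\|f\|^2_{L^2(\mu)}\gtrsim\sum_{j\le n}\alpha_j^2t_j^d\gtrsim t_n^{2s}\|f\|_{\mathcal H}^2.$$

Thus $e_n\gtrsim t_n^{2s}$, and $\mathcal E_q(Z)\gtrsim\Sigma_{2sq}$.

Next, let $g=\sum_{j\le n}t_j^{2s}b_j$. By {T.4} and {T.5}, $\|g\|_{\mathcal G}^2\lesssim\sum_{j\le n}t_j^{2s+d}$. For every $\nu$ supported in $Z$, we have $\int g\,d(\mu-\nu)\gtrsim\sum_{j\le n}t_j^{2s+d}$. Since $n$ is arbitrary, (2.1) gives $D_Z\gtrsim\Sigma_{2s+d}$.

*Step 3: an adapted covering.* Let $0<\varepsilon\le c_0\eta/4$ be a constant, to be fixed in Step 5. Suppose first that $\max_{\mathcal S}\rho>\varepsilon$. Then $t_1\ge\varepsilon/2$, and the upper bounds follow from $\mathcal E_q(Z)\le\sum_k\lambda_k^q\lesssim1$ and $D_Z\le\|T_\mu\|^2_{\rm HS}\lesssim1$.

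We may therefore assume that $\rho\le\varepsilon$ on $\mathcal S$. Define

$$r(x)=\max_{y\in\mathcal S}\Big(\frac{\rho(y)}\varepsilon-\frac{|x-y|}4\Big),\qquad x\in\mathbb R^d.$$

This function is $\frac14$-Lipschitz, is at most 1, and is at least $\rho/\varepsilon$ on $\mathcal S$. Vitali's lemma, applied to the balls $B(x,r(x)/5)$ with $x\in U$, gives balls $B_i=B(x_i,r_i)$ covering $U$, where $x_i\in U$ and $r_i=r(x_i)$, such that the balls $\frac15B_i$ are disjoint. By construction,

$$h\le\varepsilon r_i/c_0\le\eta r_i/4,\qquad\text{and}\qquad\rho\le2\varepsilon r_i\le\eta r_i/2\ \text{ on }\mathcal S\cap B_i. \tag{A.6}$$

On $2B_i$, we have $r_i/2\le r\le3r_i/2$. The balls $2B_i$ containing a given point thus have comparable radii. As the $\frac15B_i$ are disjoint, the $2B_i$ have bounded overlap.

We claim that, for each fixed $\alpha\ge d$,

$$\sum_ir_i^\alpha\lesssim\Sigma_\alpha. \tag{A.7}$$

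Let $y$ attain the maximum defining $r(x_i)$. Then $\rho(y)/\varepsilon=r_i+|x_i-y|/4$, and in particular $y\in U$. Assign to $i$ an index $j$ given by (A.5). We get $r_i\le2t_j/\varepsilon$ and $\frac15B_i\subset B(y_j,10t_j/\varepsilon)$. By volume comparison, the sum of $r_i^d$ over the indices assigned to $j$ is $\lesssim t_j^d$. This proves (A.7).

*Step 4: upper bound for $\mathcal E_q(Z)$.* By (A.6), every ball of radius $\eta r_i$ contained in $\mathscr X\cap B_i$ meets $Z$. Indeed, its centre is within $\eta r_i/4$ of a point of $\mathcal S\cap B_i$, which is within $\eta r_i/2$ of $Z$. For $f\in\mathcal H_Z$, (A.2) and (A.4) thus give

$$\int_{B_i}f^2\,d\mu\lesssim r_i^{2s}|f|_{B_i}^2.$$

Fix $\tau>0$. We use this estimate when $r_i\le\tau$, and Lemma A.1(a) when $r_i>\tau$. Since $f$ vanishes on $\mathcal S\setminus\bigcup_iB_i$, summation gives $\|f\|^2_{L^2(\mu)}\le C\tau^{2s}\|f\|_{\mathcal H}^2$ for all $f\in\mathcal H_Z$ satisfying the linear conditions of the lemma. By the min-max principle,

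$$\operatorname{card}\{n:e_n>C\tau^{2s}\}\lesssim\sum_{i:\,r_i>\tau}(r_i/\tau)^d.$$

Multiply by $\tau^{2sq-1}$ and integrate over $\tau>0$. Since $2sq>d$, we obtain from (A.7) that

$$\mathcal E_q(Z)\lesssim\sum_ir_i^d\int_0^{r_i}\tau^{2sq-d-1}d\tau\lesssim\sum_ir_i^{2sq}\lesssim\Sigma_{2sq}.$$

*Step 5: upper bound for $D_Z$.* We move the mass of $\mu$ to the nearest landmarks, and correct it locally so as to preserve polynomial moments.

Partition $\bigcup_iB_i$ into Borel sets $R_i$ with $\frac15B_i\subset R_i\subset B_i$, and let $\mu_i$ be the restriction of $\mu$ to $R_i$. Let $z:\mathcal S\to Z$ be a Borel nearest-point map. By (A.6), it moves the points of $\mathcal S\cap B_i$ by at most $2\varepsilon r_i$, and so maps them into $2B_i$.

For $u\in\Pi$, write $\|u\|_i=\sup_{2B_i}|u|$. From {T.3}, (A.4), (A.6) and the bound $\sup_{2B_i}|\nabla u|\lesssim\|u\|_i/r_i$, we get

$$\int u^2\,d\mu_i\ge c_1r_i^d\|u\|_i^2,\qquad\int|u\circ z-u|\,d\mu_i\le C_1\varepsilon r_i^d\|u\|_i,$$

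where $c_1$ and $C_1$ do not depend on $\varepsilon$. We fix $\varepsilon$ so that $C_1\varepsilon\le c_1/2$.

The bilinear form $\beta_i(u,w)=\int(u\circ z)\,w\,d\mu_i$ on $\Pi$ then satisfies $\beta_i(u,u)\ge\frac12c_1r_i^d\|u\|_i^2$. Hence there is $w_i\in\Pi$ such that

$$\beta_i(u,w_i)=\int(u-u\circ z)\,d\mu_i\qquad\text{for all }u\in\Pi.$$

Taking $u=w_i$ shows that $\|w_i\|_i\le1$.

Let $\nu_i$ be the image of $(1+w_i)\mu_i$ under $z$. This measure is non-negative and concentrated on $Z\cap2B_i$. It integrates every element of $\Pi$ as $\mu_i$ does, and in particular has the same mass.

Define $\nu$ as the sum of the $\nu_i$ and of the restriction of $\mu$ to $\mathcal S\setminus\bigcup_iB_i$. It is a finite measure supported in $Z$. For $g\in\mathcal G$, we use {T.2}, the Cauchy–Schwarz inequality, the bounded overlap and {T.5} to obtain

$$\Big|\int g\,d(\mu-\nu)\Big|\le\sum_i\Big|\int(g-\pi_{2B_i}g)\,d(\mu_i-\nu_i)\Big|\lesssim\sum_ir_i^{s+d/2}|g|_{2B_i}\lesssim\Big(\sum_ir_i^{2s+d}\Big)^{1/2}\|g\|_{\mathcal G}.$$

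By (2.1) and (A.7), $D_Z\lesssim\Sigma_{2s+d}$. ∎

*Proof of Corollary 4.4.* Let $Z$ be the support of $\nu$, and $\rho=\operatorname{dist}(\cdot,Z)$. For $q\ge1+p$, (4.3) gives

$$\mathcal E_q\le\mathcal E_{1+p}^{q/(1+p)}\lesssim D^{q/(1+p)}.$$

For $p<q\le1+p$, Theorem 4.3 and Jensen's inequality give

$$\mathcal E_q\asymp\int(\rho^{2s})^{q-p}d\mu\lesssim\Big(\int\rho^{2s}d\mu\Big)^{q-p}\lesssim D^{q-p}.$$

Assume now (R1), and let $t$ be small. If $q\le1+p$, take for $Z$ a maximal $t$-separated subset of $\mathscr X$. Then $\rho\le t$. Since $\operatorname{card}Z\lesssim t^{-d}$, we also have $\rho\gtrsim t$ on a set carrying half the mass of $\mu$. Theorem 4.3 gives $D_Z\asymp t^{2s}$ and $\mathcal E_q(Z)\asymp t^{2s(q-p)}$.

If $q\ge1+p$, fix a ball $B(x_0,2t)\subset\Omega$, and take for $Z$ a sufficiently dense finite subset of $\mathscr X\setminus B(x_0,t)$. Theorem 4.3 gives $D_Z\asymp t^{2s+d}$ and $\mathcal E_q(Z)\gtrsim t^{2sq}$.

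In each case, choose $t$ such that $\delta\lesssim D_Z\le\delta/2$, and then $\nu$ supported in $Z$ with $D\le\delta$. If the support of $\nu$ is smaller than $Z$, then $\mathcal E_q$ can only be larger. ∎

*Proof of Corollary 4.5.* Let $n\le k$ and $\gamma=\lambda_n$. By Lemma A.1(b), $\gamma\gtrsim h^{2s}$. Take $t=C\gamma^{1/(2s)}$, with $C$ a large constant. If $t\le1$, then (A.4) and (4.1) give $\kappa(\gamma)\lesssim\gamma^{1-p}$. If $t>1$, the same bound follows from $\kappa\le1$.

For $n\le j<2n$ with $j\le k$, we have $\lambda_j\asymp\gamma$. Hence, uniformly in $y\ge0$,

$$|F_\gamma(\lambda_j)-F_\gamma(y)|=\frac{\gamma^2|\lambda_j-y|}{(\gamma+\lambda_j)(\gamma+y)}\asymp\gamma\,\frac{|\lambda_j-y|}{\lambda_j+y}.$$

We apply this with $y=\vartheta_j$, and also on the spectrum of $T_\nu$, noting that

$$(F_\gamma(T_\mu)-F_\gamma(T_\nu))\varphi_j=(F_\gamma(\lambda_j)-F_\gamma(T_\nu))\varphi_j.$$

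By Theorem 3.2(ii), these indices $j$ contribute at most $C\gamma^{-2}\kappa(\gamma)D\lesssim n^{1+1/p}D$ to the sum in (4.5). Summing over the powers of two $n\le k$ gives a total $\lesssim k^{1+1/p}D\asymp kD/\lambda_k$, which proves (4.5).

For the last assertion, cover $\mathscr X$ by at most $k/2$ cubes of side $\lesssim k^{-1/d}$. Form $Z$ by picking one point of $\mathcal S$ in each cube that meets $\mathcal S$. Theorem 4.3 gives $D_Z\lesssim k^{-2s/d}\asymp\lambda_k$, and every $\nu$ supported in $Z$ has $\operatorname{rank}T_\nu\le k/2$. ∎
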